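# On the Mean-Square Approximation Power and Compressibility of Deep Neural Networks Using MAM Neurons

Claude

*Autonomous unpublished manuscript*

***Abstract*—Networks of Multiply-And-Max/min (MAM) neurons are universal approximators, and in experiments they tolerate far more pruning than networks of Multiply-and-ACcumulate (MAC) neurons. We determine which functions they approximate efficiently, for $N$ independent uniform inputs, mean-square error, and targets whose gradient has bounded mean square. At fixed accuracy, fixed depth of at least three, and polynomial size, $M$ neurons in the last hidden layer are worth the $M$ best terms of a cosine expansion, up to a factor polylogarithmic in $N$. This holds for every such target and for arbitrary real weights. Hence a dense network can be replaced by a newly built one with two hidden layers and $M\,\mathrm{polylog}\,N$ non-null parameters, a property that MAC networks lack. We also find the limiting error with which MAM networks of sufficiently large polynomial size imitate one equal-weight MAC neuron with Lipschitz activation. With $N^\alpha$ neurons in the last hidden layer and depth $\gamma\ln N/\ln\ln N$, $\gamma<1/2$, they capture exactly its Hermite components of degree below $\alpha/(1-2\gamma)$, when this ratio is not an integer. For a ReLU neuron, polynomial size allows vanishing error if and only if $\gamma\ge1/2$.**

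***Index Terms*—Deep neural network, multiply-and-max/min, nonlinear approximation, sparsity, random restrictions.**

## I. Introduction

A Multiply-And-Max/min (MAM) neuron weights its inputs as a Multiply-and-ACcumulate (MAC) neuron does, but it keeps only the largest and the smallest product. Prono *et al.* [1] introduced it to make networks easier to prune. They report fully connected layers that remain accurate with well under 1% of their weights.

Bich *et al.* [2] observe that this approach rests on two assumptions: MAM layers preserve expressive power, and they can do with very few weights. In support of the first, they prove that two MAM layers followed by one MAC neuron are universal approximators. Their networks have about $\epsilon^{-N}$ parameters for Lipschitz targets of $N$ inputs, and they leave efficiency open. The second assumption is supported there by intuition and experiments.

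Here we settle the question of efficiency for mean-square approximation of smooth targets on the uniform cube, and we find that one structural fact governs both assumptions. Take a MAM network of fixed depth and polynomial size, with $M$ neurons in its last hidden layer. Whatever its weights are, the low-frequency part of its output is concentrated on $M\,\mathrm{polylog}\,N$ cosines, and these do not depend on the output weights. At fixed accuracy, this has three consequences.

1. *A characterization.* For each smooth target, the best MAM error matches the best $M$-term cosine error, up to a polylogarithmic factor in $M$.
2. *Compressibility.* A smooth target that the dense network approximates is also approximated by a shallow network with $M\,\mathrm{polylog}\,N$ non-null parameters. For layers of width $N$, about $N^2$ weights become $N\,\mathrm{polylog}\,N$. For MAC networks the saving can be at most logarithmic.
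3. *A loss of expressive power.* Reproducing one ReLU MAC neuron with equal weights to error $\epsilon$ takes $N^{\Theta(\epsilon^{-4/3})}$ MAM neurons as $N\to\infty$. We find the exact exponent, follow it as the depth grows, and show that the obstruction ends at depth $\ln N/(2\ln\ln N)$.

Section II discusses earlier work, and Section III gives the model and the idea of the proofs. Section IV states four theorems, which Section V illustrates and Section VI proves. Section VII concludes.

## II. Related Works

Approximation theory describes a method by a direct theorem, which builds approximants, and an inverse theorem, which shows that the method can do nothing more [3]. The results of [2] are direct, and we reuse their building block. We know of no inverse theorem for MAM networks. Universality and its failures have been studied for the related morphological [4] and $\ell_\infty$-distance [5] networks, and [5] already views such neurons as logical gates. The opposite problem, approximating a maximum by MAC neurons, is treated in [6], [7].

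Our lower bounds descend from Håstad's switching lemma [8]. Linial, Mansour and Nisan [9], Mansour [10] and Tal [11] used it to prove spectral concentration for one Boolean circuit of small depth, and these are the closest results to Theorem 1. Lovett, Wu and Zhang [12] used random restrictions to compress one decision list. Adding up bounds of this kind over the last hidden layer gives an error proportional to $\sum_k|c_k|\sup|z_k|$, where $z_k$ are the neurons and $c_k$ the output weights. Cancellations can make this quantity arbitrarily larger than the output. Theorem 1 bounds the error by the norm of the output itself, so it needs no assumption on the weights.

Three further ideas are borrowed. Lemma 3 is Razborov's proof of the switching lemma, as presented in [13], applied to a list of terms with real values. We estimate a reciprocal by a minimum of exponential variables, as in Cohen [14]. Lemma 2 adapts the amplification method of Valiant [15] and of Ajtai and Ben-Or [16].

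Theorem 4 also has two antecedents. The size $\exp(\Theta(N^{1/(2d-2)}))$ needed to approximate Boolean majority at fixed depth $d$ [17], [18] suggests the location of our depth threshold. A staircase of Hermite errors was found by Ghorbani *et al.* [19] for networks whose hidden weights are random and frozen. In our staircase, all weights of all layers are optimized for the target.

## III. General Model and Proof Strategy

The input $\boldsymbol x$ is uniform on $\mathbb X=[0,1]^N$, with $N\ge2$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb X)$. As in [2], a MAM neuron computes

$$u=\Big[\max_j w_jv_j+\min_j w_jv_j+b\Big]^+ \tag{1}$$

where $v_j$ runs over all outputs of the previous layer and $[\cdot]^+=\max\{0,\cdot\}$. A MAC neuron computes $[\sum_jw_jv_j+b]^+$, unless another activation is specified.

An *$(L,S,M)$-network* has $L$ hidden MAM layers, at most $S$ hidden neurons in all, and at most $M$ neurons $z_k$ in the last hidden layer. All parameters are arbitrary real numbers. The output is either linear or normalized:

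$$Z=c_0+\sum_kc_kz_k\qquad\text{or}\qquad Z=\frac{\sum_kc_kz_k}{\sum_kz_k}. \tag{2}$$

In the second case the denominator must be positive almost everywhere. We write $\mathcal E(f;L,S,M)$ for the infimum of $\|f-Z\|$ over all such networks.

For a frequency $\boldsymbol\nu\in\{0,1,\dots\}^N$ let $|\boldsymbol\nu|=\sum_i\nu_i$ and

$$\varphi_{\boldsymbol\nu}(\boldsymbol x)=\prod_{i:\nu_i>0}\sqrt2\cos(\pi\nu_ix_i).$$

These functions form an orthonormal basis. Let $\sigma_m(f)$ be the least error in approximating $f$ by a constant plus a linear combination of at most $m$ of them.

We call $f$ *smooth* if it belongs to the Sobolev space $H^1(\mathbb X)$ and $\|\nabla f\|^2=\int_{\mathbb X}|\nabla f|^2\le1$. This includes every function that is 1-Lipschitz in the Euclidean norm. Integration by parts and Bessel's inequality give

$$\pi^2\sum_{\boldsymbol\nu}\Big(\sum_i\nu_i^2\Big)\langle f,\varphi_{\boldsymbol\nu}\rangle^2\le\|\nabla f\|^2, \tag{3}$$

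with equality for finite expansions. Thus a smooth $f$ has standard deviation at most $1/\pi$, and its part with $|\boldsymbol\nu|>D$ has norm at most $1/(\pi\sqrt D)$.

To prove the lower bounds, we freeze most inputs at random and let each remaining input take two random values. Each $z_k$ then becomes a polynomial with at most two monomials on average, outside a rare event. Any linear combination of the $z_k$, however large its coefficients, uses only these monomials. So only a few sets of inputs appear often, and a Cauchy–Schwarz inequality shows that all other sets together carry little energy. Normalization reduces to the linear case, because $1/\sum_kz_k$ is the expectation of one more minimum.

## IV. Main Results

For an integer $D\ge1$ and $0<\epsilon\le1$, set

$$r=\lceil\log_2(3SN^D)\rceil,\qquad\lambda=(64r)^{L+2},\qquad\Lambda=6(8\lambda)^{2D}\epsilon^{-2}. \tag{4}$$

Suppose that $D$ and $\epsilon$ are fixed and $S$ is polynomial in $N$. Then $\Lambda$ is polylogarithmic in $N$ for fixed $L$, and $\Lambda=N^{o(1)}$ for $L=o(\ln N/\ln\ln N)$. Below, $C_\epsilon$ denotes a constant that depends only on $\epsilon$.

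**Theorem 1:** Fix the hidden layers of an $(L,S,M)$-network and one of the two output types in (2). There is a set $A$ of at most $\Lambda M$ frequencies such that, for all output weights,

$$\sum_{\boldsymbol\nu\notin A,\ 1\le|\boldsymbol\nu|\le D}\langle Z,\varphi_{\boldsymbol\nu}\rangle^2\le\epsilon^2\|Z\|^2.$$

This gives the inverse half of our characterization.

**Theorem 2:** Let $f$ be smooth and take $D=\lceil\epsilon^{-2}\rceil$ in (4). Then

$$\sigma_{\Lambda M}(f)-\epsilon\ \le\ \mathcal E(f;L,S,M)\ \le\ \sigma_M(f)+\epsilon.$$

The left inequality holds for all $L,S,M$. The right one holds, with a linear output, whenever $L\ge3$ and $S\ge C_\epsilon LM$.

The next theorem compares the compressibility of the two kinds of network.

**Theorem 3:** *(a)* Let $f$ be smooth, let $D=\lceil\epsilon^{-2}\rceil$, and let $Z$ be the output of any $(L,S,M)$-network. There is a network with two hidden MAM layers, a linear output $Z'$, and at most $C_\epsilon\Lambda M$ non-null parameters such that

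$$\|f-Z'\|\le\|f-Z\|+2\epsilon.$$

Each of its hidden neurons has at most $2D$ non-null weights.

*(b)* There is an absolute constant $c>0$ such that, for every $L\ge1$ and every sufficiently large $N$, some smooth $f$ has the following properties among MAC networks with linear output. For each $\epsilon>0$, one hidden layer of $C_\epsilon N$ neurons approximates $f$ within $\epsilon$. Every network with at most $L$ hidden layers and error at most $1/50$ has at least $cN^2/(L\ln N)$ non-null parameters.

Finally, consider a single MAC neuron with a fixed Lipschitz activation $\Psi$:

$$f_N=\Psi(\Xi),\qquad\Xi=\frac1{\sqrt N}\sum_{i=1}^N\xi_i,\qquad\xi_i=\sqrt{12}\,\big(x_i-\tfrac12\big). \tag{5}$$

Let $\hat\Psi_j$ be the coefficients of $\Psi$ in the Hermite polynomials $H_j$, orthonormal for the standard Gaussian measure. Put $\tau_k=(\sum_{j>k}\hat\Psi_j^2)^{1/2}$ for integers $k\ge0$.

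**Theorem 4:** Fix $\alpha>0$, $\beta>\max\{1,\alpha\}$ and $\gamma\ge0$. Let $L\ge3$ satisfy $L=(\gamma+o(1))\ln N/\ln\ln N$. Then

$$\lim_{N\to\infty}\mathcal E(f_N;L,N^\beta,N^\alpha)=\begin{cases}\tau_k&\text{if }\gamma<\frac12\text{ and }k<\dfrac{\alpha}{1-2\gamma}<k+1,\\[2mm]0&\text{if }\gamma\ge\frac12.\end{cases}$$

The limit is the same if only linear outputs are allowed.

Fixed depth is the case $\gamma=0$. The limit does not depend on $\beta$, so further polynomial growth of the earlier layers brings no gain.

The lower bounds use only that each neuron is a function of one maximum and one minimum of univariate functions of its inputs. They therefore also hold for other continuous activations and for max-plus, min-plus and $\ell_\infty$-distance neurons, provided that $z_k\ge0$ when the output is normalized.

### A. Limitations of the Results

The inputs are independent and uniform, and all hidden layers are of MAM type. Correlated features produced by earlier MAC layers are not covered, and neither is classification error. The sparse network of Theorem 3 is built anew and may have large weights; we do not claim that deleting weights from the dense network produces it. The factor $\Lambda$ is large, so the theorems describe growth with $N$ and give no numerical prediction for the experiments in [1].

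## V. Examples

For a graph on the inputs with $K\ge1$ edges, let

$$f=\frac1{\pi\sqrt{2K}}\sum_{\{i,j\}\text{ edge}}2\cos(\pi x_i)\cos(\pi x_j).$$

This target is smooth, and $\sigma_m(f)=\|f\|\sqrt{1-m/K}$ for integers $m\le K$. Apply Theorem 2 with $\epsilon=\|f\|/4$. To reach error $\|f\|/2$, it is sufficient to have $M=K$ and necessary to have $M\ge7K/(16\Lambda)$. At fixed depth and polynomial size, the cost is thus the number of interactions, up to a polylogarithmic factor, for every graph.

For the ReLU activation in (5) we have $\hat\Psi_0^2=1/(2\pi)$, $\hat\Psi_1^2=1/4$, and $\hat\Psi_j^2=((j-3)!!)^2/(2\pi j!)$ for even $j\ge2$. The other coefficients vanish. Table I lists the resulting limits. By Stirling's formula $\tau_k=\Theta(k^{-3/4})$, which gives the exponent $\Theta(\epsilon^{-4/3})$ quoted in Section I. Since every $\tau_k$ is positive, no polynomial size gives vanishing error when $\gamma<1/2$.

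TABLE I
LIMITING ROOT-MEAN-SQUARE ERROR OF THE BEST MAM NETWORK FOR ONE RELU MAC NEURON

| $\alpha/(1-2\gamma)$ | $(0,1)$ | $(1,2)$ | $(2,4)$ | $(4,6)$ | $(6,8)$ | $(8,10)$ |
|---|---|---|---|---|---|---|
| Error | 0.584 | 0.301 | 0.106 | 0.068 | 0.051 | 0.042 |

## VI. Network Construction and Proofs of Theorems

### A. Network Construction

In our constructions, each first-layer neuron has at most one non-null weight. Each hidden layer but the last also contains an idle neuron with output 0. Hence one product in (1) is always null. As all signals are nonnegative, nonnegative weights give $[b+\max_jw_jv_j]^+$ and nonpositive weights give $[b-\max_j|w_j|v_j]^+$. In particular, one neuron can copy a signal to the next layer.

**Lemma 1:** Let $v_1,\dots,v_d\in[0,1]$ be network inputs, or outputs of one layer. Divide $[0,1]$ into $n$ intervals whose interior endpoints are taken by the $v_i$ with probability zero. Let $F$ be constant on each of the $n^d$ resulting cells. Up to an additive constant, $F(v_1,\dots,v_d)$ can be approximated arbitrarily well in $L^2$ by

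1. a linear combination of the outputs of two further MAM layers, or
2. a single neuron at the end of three further MAM layers.

Both use $O(dn^d)$ neurons and non-null parameters.

*Proof of Lemma 1:* The first two layers are the block of [2, Lemma 1]. The first computes $[a-v_i]^+$ and $[v_i-b]^+$ for every $i$ and every interval $[a,b]$. For each cell $\prod_i[a_i,b_i]$, the second uses $2d$ weights equal to $-K$ to compute

$$\Big[1-K\max_i\max\{[a_i-v_i]^+,[v_i-b_i]^+\}\Big]^+.$$

As $K\to\infty$, this tends boundedly to the indicator of the cell, which proves the first claim. For the second, feed these outputs to one neuron with weights $F(\text{cell})+\max|F|\ge0$ and null bias. Its output tends boundedly and almost everywhere to $F+\max|F|$. □

The second block uses depth to estimate an average.

**Lemma 2:** Let $m$ be a sufficiently large integer, let $\mu=(\ln m)/4$, and let $h$ be even with $2\le h\le m$. Put $W=\lceil25m^5\mu^{2h}\rceil$. For any $n\ge2$ there is a MAM network on $n$ inputs, with $h+3$ layers of at most $W+1$ neurons, whose single output $v\in[0,1]$ satisfies

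$$\Pr\big(|5v-2-\bar x|>\mu^{-h}\big)\le m^{-1/6},\qquad\bar x=\frac1n\sum_{i=1}^nx_i.$$

*Proof of Lemma 2:* Let $q_*\in(0,1)$ solve $q_*=(1-q_*)^m$, and put $\kappa=mq_*/(1-q_*)$. Taking logarithms shows that $mq_*\sim\kappa\sim\ln m$. Moreover,

$$\big(1-q_*(1+y)\big)^m=q_*(1-\kappa y/m)^m. \tag{6}$$

We draw layers $0,\dots,h+2$ at random, with all neurons drawn independently. Apart from idle neurons, the last layer has one neuron and the others have $W$.

With probability $2q_*$, a neuron of layer 0 computes $(x_I+U+2)/5$, where $I$ is a uniform index and $U$ is uniform on $[-2,2]$. Otherwise it outputs 0. Every later neuron samples $m$ of the $W$ neurons of the previous layer, with replacement, and outputs one minus their maximum. All outputs lie in $[0,1]$.

Fix $\boldsymbol x$ and one of the two values $t=\bar x\pm\mu^{-h}$, and let $\theta=(t+2)/5$. Call a neuron *on* if its output exceeds $\theta$ in an even layer, or is at least $1-\theta$ in an odd layer. A neuron of layer 0 is on with probability $q_*(1+(\bar x-t)/2)$. Any later neuron is on exactly when none of its sampled inputs is on.

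Write $q_*(1+y_l)$ for the fraction of neurons that are on in layer $l$, and let $a_l=\mu^{l-h}/5$. By Hoeffding's inequality, each such fraction with $l\le h+1$ is within $a_0m^{-2}\le a_0q_*$ of its conditional mean, except with probability $2e^{-2m}$. Assume that none of these exceptions occurs.

Then $|y_0|\ge a_0$, and $y_0$ has the sign of $\bar x-t$. For $l<h$ we have $\kappa a_l\le\kappa/(5\mu)\le1$. By (6), the conditional mean of $y_{l+1}$ is at most $e^{-\kappa a_l}-1\le-\kappa a_l/2$ if $y_l\ge a_l$. It is at least $\kappa a_l$ if $y_l\le-a_l$. By induction, the signs alternate and

$$|y_{l+1}|\ge(\kappa/2-1)a_l\ge a_{l+1}.$$

For $t=\bar x-\mu^{-h}$ this gives $y_h\ge1/5$. By (6), the fraction in layer $h+1$ is at most $m^{-6/5+o(1)}$. The last neuron is then on, meaning $5v-2>t$, except with probability $m^{-1/5+o(1)}$.

For $t=\bar x+\mu^{-h}$ we get $y_h\le-1/5$, and the fraction in layer $h+1$ is at least $m^{-4/5+o(1)}$. Then $5v-2\le t$, except with probability $\exp(-m^{1/5+o(1)})$.

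For large $m$, all the exceptional probabilities sum to at most $m^{-1/6}$. Averaging over $\boldsymbol x$ shows that some fixed network has the stated property. □

### B. Spectral Concentration

A function on $\{\pm1\}^N$ with values in $\mathbb R\cup\{+\infty\}$ has *query depth* at most $t$ if a decision tree computes it with at most $t$ queries. A *$q$-restriction* leaves each variable free with probability $q$ and otherwise gives it a uniform value, independently. Restrictions never increase query depth.

**Lemma 3:** Suppose that finitely many functions $g_j$ have query depth at most $t\ge1$, and that $q\le1/(32t)$. After a $q$-restriction, $\max_jg_j$ has query depth less than $r$ with probability at least $1-2^{-r}$. The same holds for $\min_jg_j$.

*Proof of Lemma 3:* View every root-to-leaf path of every tree as a term, that is, a conjunction of at most $t$ literals. Sort the terms by decreasing leaf value, or by increasing value for the minimum. The required output is the value of the first satisfied term.

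Under a restriction $\rho$, evaluate this list as follows. Take the first term not yet falsified and query all its free variables. Stop if the term is satisfied, and repeat otherwise. Call $\rho$ bad if some run makes at least $r$ queries.

For each bad $\rho$, fix such a run and keep its first $r$ queries. They form consecutive blocks, one for each term visited. Extend $\rho$ to $\rho'$ by setting the variables of each block to agree with its term. For each query, record its position in its term, its answer in the run, and whether it ends a block. There are at most $(4t)^r$ records.

The record and $\rho'$ determine $\rho$. Indeed, the first term visited is the first term not falsified by $\rho'$, and the record identifies its block. After this block is reset to the recorded answers, the first term not falsified is the second term visited. Continuing in this way identifies all $r$ variables.

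Since $\Pr(\rho)=(2q/(1-q))^r\Pr(\rho')$, the bad restrictions have total probability at most $(8qt/(1-q))^r\le2^{-r}$. □

Now fix the hidden layers and the output type. For a linear output let $\omega=1$. For a normalized output, draw independent exponential variables $E_k$ of mean 1 and let

$$\omega(\boldsymbol x)=\min_k\frac{E_k}{z_k(\boldsymbol x)}, \tag{7}$$

where $E_k/0=+\infty$.

Independently, draw two uniform points $\boldsymbol x^+,\boldsymbol x^-\in\mathbb X$ and a $(1/\lambda)$-restriction $\rho$. For $\boldsymbol s\in\{\pm1\}^N$, let $\boldsymbol x^{\boldsymbol s}$ take its $i$th coordinate from $\boldsymbol x^+$ or $\boldsymbol x^-$ according to $s_i$. For a function $g$ on $\mathbb X$ and a set $T$ of free variables, define the Walsh coefficient

$$a_T(g)=\mathbb E_{\boldsymbol s}\Big[g(\boldsymbol x^{\boldsymbol s})\prod_{i\in T}s_i\Big],$$

where $\boldsymbol s$ is a uniform completion of $\rho$. Set $a_T(g)=0$ if $T$ contains a fixed variable. Each $\boldsymbol x^{\boldsymbol s}$ is uniform on $\mathbb X$, so Parseval's identity gives

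$$\sum_T\mathbb E\,a_T(g)^2=\|g\|^2. \tag{8}$$

Almost surely, $\omega$ is finite at all the points $\boldsymbol x^{\boldsymbol s}$. Call $T$ *active* if $a_T(\omega z_k)\ne0$ for some $k$, and let $p_T$ be the probability of this event. Note that $p_T$ does not depend on the output weights.

**Lemma 4:** $\displaystyle\sum_{1\le|T|\le D}p_T\le3M$.

*Proof of Lemma 4:* Condition on $\boldsymbol x^\pm$ and on the $E_k$, and regard all signals as functions of $\boldsymbol s$. Generate $\rho$ by $L+2$ successive $q$-restrictions, with $q=1/(64r)$.

The inputs have query depth at most 1. Suppose that the inputs of layer $l$ have query depth at most $2r$ before round $l$. Multiplication by a weight preserves this bound. By Lemma 3, after that round the maximum and the minimum in a given neuron both have query depth less than $r$, except with probability $2\cdot2^{-r}$. The neuron then has query depth at most $2r$.

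In round $L+1$, apply Lemma 3 to (7) if the output is normalized. After this round, every $\omega z_k$ has query depth at most $3r$, except with total probability

$$(2S+1)2^{-r}\le N^{-D}.$$

There are at most $N^D$ sets with $1\le|T|\le D$. The exceptional event therefore contributes at most 1 to the sum.

Outside this event, expand the tree of $\omega z_k$ over its leaves. The indicator of a leaf at depth $d$ is a product of $d$ factors $(1\pm s_i)/2$. In the last round, each factor independently keeps two monomials with probability $q$, becomes 1 with probability $(1-q)/2$, and otherwise vanishes. The leaf thus contributes $2^{-d}(1+3q)^d$ monomials on average.

The numbers $2^{-d}$ sum to 1 over the leaves. Hence $\omega z_k$ has on average at most $(1+3q)^{3r}\le2$ non-null Walsh coefficients. The total is at most $2M+1\le3M$. □

Call $\psi_T=\prod_{i\in T}\psi_{T,i}(x_i)$ a *test function* if every factor has mean zero and absolute value at most 2.

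**Lemma 5:** For every $\eta>0$ there is a family $\mathcal A$ of at most $6M(4\lambda)^{2D}\eta^{-2}$ sets such that, for all output weights and every choice of one test function per set,

$$\sum_{T\notin\mathcal A,\ 1\le|T|\le D}\langle Z,\psi_T\rangle^2\le\eta^2\|Z\|^2.$$

*Proof of Lemma 5:* Let $\tilde Z=Z$ for a linear output, and $\tilde Z=\omega\sum_kc_kz_k$ for a normalized one. In the second case $\omega(\boldsymbol x)$ is exponential with rate $\sum_kz_k(\boldsymbol x)$. So in both cases, for almost every $\boldsymbol x$,

$$\mathbb E\,\tilde Z(\boldsymbol x)=Z(\boldsymbol x),\qquad\mathbb E\,\tilde Z(\boldsymbol x)^2\le2Z(\boldsymbol x)^2. \tag{9}$$

We claim that

$$\mathbb E\big[a_T(\tilde Z)\,\psi_T(\boldsymbol x^+)\big]=(2\lambda)^{-|T|}\langle Z,\psi_T\rangle. \tag{10}$$

To see this, first average over the $E_k$, which replaces $\tilde Z$ by $Z$. All variables of $T$ are free with probability $\lambda^{-|T|}$. Given this, fix a completion $\boldsymbol s$. If $s_i=-1$ for some $i\in T$, then $x_i^+$ occurs only in the factor $\psi_{T,i}$, and the expectation over $\boldsymbol x^\pm$ vanishes. The other completions have probability $2^{-|T|}$, and each gives $\langle Z,\psi_T\rangle$. This proves (10).

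If a nonempty $T$ is not active, then $a_T(\tilde Z)=0$. The Cauchy–Schwarz inequality in (10), with $|\psi_T|\le2^{|T|}$, therefore yields

$$\langle Z,\psi_T\rangle^2\le(4\lambda)^{2D}\,p_T\,\mathbb E\,a_T(\tilde Z)^2\qquad(1\le|T|\le D). \tag{11}$$

Let $\mathcal A$ consist of the sets with $1\le|T|\le D$ and $p_T>\eta^2(4\lambda)^{-2D}/2$. Lemma 4 gives the bound on $|\mathcal A|$. By (8) and (9), $\sum_T\mathbb E\,a_T(\tilde Z)^2\le2\|Z\|^2$. Summing (11) over $T\notin\mathcal A$ completes the proof. □

*Proof of Theorem 1:* Take $\mathcal A$ from Lemma 5 with $\eta^2=2^{-D}\epsilon^2$. Let $A$ consist of the frequencies with $|\boldsymbol\nu|\le D$ whose support belongs to $\mathcal A$. Each $T$ is the support of $\binom D{|T|}\le2^D$ frequencies with $|\boldsymbol\nu|\le D$. Hence $|A|\le2^D|\mathcal A|\le\Lambda M$.

The remaining frequencies with $1\le|\boldsymbol\nu|\le D$ can be split into $2^D$ groups, each with at most one frequency per support. Their cosines are test functions, so each group contributes at most $\eta^2\|Z\|^2$. □

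### C. Characterization and Compression

*Proof of Theorem 2:* We begin with the left inequality. Both output types are closed under addition of constants, so we may assume that $f$ has mean zero. Then $\|f\|\le1/\pi$ by (3).

If $\|f-Z\|\ge\|f\|$, the bound is immediate. Otherwise $\|Z\|\le2/\pi$. Let $P$ be the orthogonal projection onto the frequencies summed in Theorem 1. Keeping only the terms of $f$ with frequency in $A$ gives

$$\sigma_{\Lambda M}(f)\le\|Pf\|+\frac1{\pi\sqrt D}\le\|f-Z\|+\|PZ\|+\frac\epsilon\pi\le\|f-Z\|+\frac{3\epsilon}\pi.$$

For the right inequality, take the constant term and the $M$ largest other terms of $f$, and discard those with $|\boldsymbol\nu|>D$. By (3), the resulting function $g$ satisfies $\|f-g\|\le\sigma_M(f)+\epsilon/\pi$ and $\|\nabla g\|\le1$.

Let $\bar g$ be the average of $g$ on each cube of the grid of side $1/n$, where $n=\lceil1/\epsilon\rceil$. The Poincaré inequality on each cube, which is a rescaled consequence of (3), gives $\|g-\bar g\|\le1/(\pi n)\le\epsilon/\pi$.

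The function $\bar g$ is a constant plus at most $M$ step functions, each depending on at most $D$ inputs. Lemma 1 implements each of them by one third-layer neuron, with total error below $(1-2/\pi)\epsilon$. Copying these neurons up to layer $L$ gives a network with at most $C_\epsilon LM$ neurons. □

*Proof of Theorem 3:* For (a), repeat the last construction with $\lfloor\Lambda M\rfloor$ terms, using the two-layer form of Lemma 1. The error is at most $\sigma_{\Lambda M}(f)+\epsilon\le\|f-Z\|+2\epsilon$.

For (b), let $n=\lfloor N/2\rfloor$. For a matrix $B\in\{\pm1\}^{n\times n}$, put

$$f_B=\frac1{5\sqrt n}\sum_{i=1}^n\xi_iy_i,\qquad y_i=\frac1{\sqrt n}\sum_{j=1}^nB_{ij}\xi_{n+j}.$$

Then $\|f_B\|=1/5$ and $\|\nabla f_B\|^2=24/25$.

Given $\delta>0$, choose a continuous piecewise linear function $g$ with finitely many pieces and $|g(t)-t^2|\le\delta(1+t^4)$ for all real $t$. Replace $\xi_iy_i$ by $(g(y_i+\xi_i)-g(y_i-\xi_i))/4$. This takes a number of MAC neurons that depends only on $\delta$. Each error has norm $O(\delta)$, because the eighth moments of the $y_i$ are bounded. The $i$th error is odd in $\xi_i$, and the other errors do not involve $\xi_i$. The errors are therefore orthogonal, and the total error is $O(\delta)$.

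For the lower bound, greedy selection gives $2^{\Omega(n^2)}$ matrices that pairwise differ in at least $n^2/4$ entries. Their targets are at least $1/5$ apart. Bonami's inequality for multilinear quadratics [20, Ch. 9] gives $\|f_B^2\|\le9\|f_B\|^2$. So clipping $f_B$ to $[-20,20]$ moves it by at most $\|f_B^2\|/20<1/50$.

Suppose that each of these targets is approximated within $1/50$ using at most $W$ non-null parameters. The clipped approximants are at least $3/25$ apart in $L^2$. Being bounded, they are also an absolute constant apart in $L^1$.

Delete the neurons whose parameters are all null. This leaves at most $(N+W)^{O(W)}$ possible wiring patterns. Each pattern defines a class of pseudo-dimension $O(WL\ln(N+W))$ [21], which clipping does not increase. In a class of $[0,1]$-valued functions of pseudo-dimension $d$, a set that is $\delta$-separated in $L^1$ has at most $e(d+1)(2e/\delta)^d$ elements [22]. Hence $n^2=O(WL\ln(N+W))$, which gives the claim for at least one $B$. □

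### D. Approximation of One MAC Neuron

We need a classical fact on symmetric statistics (see [23]).

**Lemma 6:** For each $J$, let $y_1,\dots,y_J$ be independent and identically distributed, with mean 0 and variance 1, and bounded by a constant independent of $J$. Put

$$Y=\frac1{\sqrt J}\sum_ay_a,\qquad e_j=\binom Jj^{-1/2}\sum_{|T|=j}\ \prod_{a\in T}y_a.$$

The $e_j$ are orthonormal. As $J\to\infty$, we have $\mathbb E[\Psi(Y)e_j]\to\hat\Psi_j$ for each fixed $j$, and $\mathbb E\,\Psi(Y)^2\to\sum_j\hat\Psi_j^2$.

*Proof of Lemma 6:* Orthonormality follows from independence. By Newton's identities, $J^{-j/2}\sum_{|T|=j}\prod_{a\in T}y_a$ is the coefficient of $t^j$ in

$$\exp\big(P_1t-P_2t^2/2+P_3t^3/3-\cdots\big),\qquad P_l=J^{-l/2}\sum_ay_a^l.$$

Here $P_1=Y$ has bounded moments of every order. Also $P_2\to1$, and $P_l\to0$ for $l\ge3$, in every $L^p$ with $p<\infty$. The coefficient of $t^j$ in $\exp(Yt-t^2/2)$ is $H_j(Y)/\sqrt{j!}$. Therefore $e_j-H_j(Y)\to0$ in $L^2$. Both limits now follow from the central limit theorem and uniform integrability. □

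*Proof of Theorem 4:* *Lower bound.* Assume $\gamma<1/2$ and $\alpha<(k+1)(1-2\gamma)$. We may restrict attention to outputs with $\|Z\|\le2\|f_N\|=O(1)$, since the null output is better than all the others.

Fix $j>k$ and $\eta>0$. Apply Lemma 5 with $D=j$ and $\psi_T=\prod_{i\in T}\xi_i$. In (4) we have $r=\Theta(\ln N)$, so $\lambda=N^{\gamma+o(1)}$. Hence

$$|\mathcal A|\le N^{\alpha+2\gamma j+o(1)}=o(N^j).$$

Form $e_j$ from the variables $\xi_i$, and split its terms according to whether $T\in\mathcal A$. Apply the Cauchy–Schwarz inequality to both parts. Bessel's inequality for the first part and Lemma 5 for the second give

$$|\langle Z,e_j\rangle|\le\left(\sqrt{|\mathcal A|\Big/\tbinom Nj}+\eta\right)\|Z\|.$$

As $\eta$ is arbitrary, $\langle Z,e_j\rangle\to0$ uniformly over the networks considered. For any fixed $k'>k$, Lemma 6 now gives

$$\|f_N-Z\|^2\ge\sum_{j=k+1}^{k'}\langle f_N-Z,e_j\rangle^2=\sum_{j=k+1}^{k'}\hat\Psi_j^2+o(1).$$

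Letting $k'\to\infty$ shows that $\liminf\mathcal E\ge\tau_k$.

*Upper bound.* We show that $\limsup\mathcal E\le\tau_k$, using a linear output, whenever $k(1-2\gamma)<\alpha$. This also settles the case $\gamma\ge1/2$, where every $k$ qualifies. A constant output handles $k=0$, so let $k\ge1$.

We split the inputs into $J=\lfloor N/n\rfloor$ blocks of size $n$ and ignore the remainder. Let $\Xi_a$ be $n^{-1/2}$ times the sum of the $\xi_i$ in block $a$. We first construct signals $v_a$ and affine functions $\tilde\Xi_a$ of them that estimate the $\Xi_a$.

If $\gamma=0$, take $n=1$, $v_a=x_a$ and $\tilde\Xi_a=\Xi_a$.

If $\gamma>0$, choose $0<\gamma'<\min\{\gamma,1/2\}$ with $k(1-2\gamma')<\alpha$, and $\zeta>0$ with $1+5\zeta<\beta$. In Lemma 2 take $m=\lceil N^\zeta\rceil$ and an even $h=\gamma'\ln N/\ln\ln N+O(1)$. Set

$$n=\lfloor\mu^{2h}/\ln N\rfloor=N^{2\gamma'+o(1)}.$$

Apply the same network from Lemma 2 to every block. Call its outputs $v_a$, and put $\tilde\Xi_a=\sqrt{12n}\,(5v_a-5/2)$. Then $|\tilde\Xi_a-\Xi_a|\le\sqrt{12/\ln N}$ with probability $1-o(1)$. These networks have $N^{1+5\zeta+o(1)}$ neurons in all.

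In both cases $J\to\infty$, $Jn/N\to1$, and $J^k\le N^\alpha$ for large $N$.

Next, fix $0<\delta<1/6$. Choose a function $Q$ with finitely many steps that is uniformly within $\delta$ of the map clipping a real number to $[-1/\delta,1/\delta]$. Choose its breakpoints outside the countable set of atoms of the variables $\tilde\Xi_1$, taken over all $N$.

Clipping is bounded and 1-Lipschitz, and it moves $\Xi_a$ by at most $\delta\|\Xi_a^2\|\le\sqrt3\,\delta$. Thus $\|Q(\tilde\Xi_a)-\Xi_a\|\le3\delta$ for large $N$. Center and rescale $Q(\tilde\Xi_a)$ to obtain $y_a$ with variance 1. These variables satisfy the assumptions of Lemma 6, and $\|y_a-\Xi_a\|\le6\delta$. The differences $y_a-\Xi_a$ are independent and centered, so $\|Y-\Xi\|\le6\delta+o(1)$.

Let $G=\sum_{j\le k}\hat\Psi_je_j$, with the $e_j$ formed from the $y_a$. Lemma 6 gives $\|\Psi(Y)-G\|\to\tau_k$. Therefore

$$\|f_N-G\|\le\tau_k+6\delta\,\mathrm{Lip}(\Psi)+o(1).$$

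The function $G$ is a constant plus at most $J^k\le N^\alpha$ step functions. Each depends on at most $k$ of the $v_a$ and has a number of cells bounded independently of $N$. By Lemma 1, three further layers implement each of them by one neuron, with arbitrarily small total error.

The depth used is 3 if $\gamma=0$ and $h+6$ otherwise, which is at most $L$ for large $N$. After the outputs are copied up to layer $L$, the size is still at most $N^\beta$ for large $N$. Letting $\delta\to0$ completes the proof. □

## VII. Conclusion

For smooth targets on the uniform cube and at fixed accuracy, MAM networks of polynomial size and fixed depth of at least three have the mean-square approximation power of sparse cosine expansions, up to polylogarithmic factors. In this setting, the two assumptions identified in [2] have different outcomes for the same reason. Nearly all weights of a wide MAM network can be dispensed with, after rebuilding, because its last hidden layer carries only a polylogarithmic number of low-order interactions per neuron. That same limit makes one equal-weight ReLU MAC neuron expensive to imitate until the depth reaches $\ln N/(2\ln\ln N)$. Extending the characterization to correlated inputs and to classification error remains open.
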